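\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pp}{\mathbf p}
\newcommand{\rr}{\mathbf r}

\title{Discrete total variation under the multinomial:\\
a sharp lower bound for the limiting variance\\
and the limits of two-moment calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;\pp)$ on $n\ge2$ ordered bins with all $p_i>0$. Bani\'c and
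Elezovi\'c proved that the centered discrete total variation of $X$ has variance
$Nv(\pp)+O(1)$, and used this to calibrate a test by a moment-matched Gamma law.
We determine how far such a calibration can go, always letting $N\to\infty$
first. We prove $v(\pp)\ge\kappa\lambda(\pp)$ with $\kappa=\frac12-\frac1\pi$,
where $\lambda(\pp)$ is the largest variance coefficient obtained by centering at
a wrong reference law. The constant is best possible over all $n$ and $\pp$. The
supremum over all nulls of the limiting size of the Gamma test at nominal level
$\alpha$ is $\alpha^{\kappa+o(1)}$ as $\alpha\to0$. This exponent is reached once
the permitted number of bins grows faster than $\log(1/\alpha)$, whereas for small
$\alpha$ the test keeps its level under every null with
$n\le\frac1{20}\log(1/\alpha)$. Long truncations of any positive law with
$\sum_i\sqrt{p_i}=\infty$ give an exponent of at most $\frac12$. Finally, for
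nulls whose largest mass tends to zero, the Hoel--Kamat constant is the least
possible limit of $v(\pp)$, and we characterize the sequences that attain it.
\end{abstract}

\section{Introduction}

This paper gives a sharp \emph{lower bound} for the limiting variance of the
discrete total variation under a general null, and deduces the worst-case size of
the test built on that variance. For $X\sim\Mult(N;\pp)$ and a reference law
$\rr$ the statistic is
\[
 d_{\rr}=\sum_{j=1}^{n-1}\bigl|X_{j+1}-X_j-N(r_{j+1}-r_j)\bigr| .
\]
In the matched case $\rr=\pp$, Bani\'c and Elezovi\'c found its mean in~\cite{p3}
and proved $\Var(d_\pp)=Nv(\pp)+O(1)$ in~\cite{p4}. The two moments serve to
calibrate the comb test~\cite{ct} against a non-uniform null without simulation:
one fits a Gamma law to them and rejects in its upper tail~\cite[\S4.4]{p4}. A
second part of~\cite{p4} computes $\lim\Var(d_\rr)/N$ for $\rr\ne\pp$. Let
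$\lambda(\pp)$ be the largest such limit. The two parts are connected, because
$v(\pp)$ sets the critical value while $\lambda(\pp)$ governs the far tail of the
null law. The reliability of the calibration therefore depends on how small
$v/\lambda$ can be.

\medskip\noindent\textbf{Main result.} Over all $n\ge2$ and all $\pp$ in the open
simplex,
\[
 \inf_{n,\pp}\frac{v(\pp)}{\lambda(\pp)}=\kappa:=\frac12-\frac1\pi=0.18169\ldots
\]
(Theorem~\ref{thm:main}). If $S_\alpha(\pp)$ denotes the limit as $N\to\infty$ of
the size of the Gamma test at nominal level $\alpha$, then
\[
 \sup_{n,\pp}S_\alpha(\pp)=\alpha^{\kappa+o(1)},\qquad\alpha\to0,
\]
and the test passes from valid to invalid at a number of bins of order
$\log(1/\alpha)$ (Theorem~\ref{thm:gamma}). Both extremes are approached by combs
with one dominant tooth and many light ones.

Replacing the Gamma law by another family does not help. A scale-equivariant
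two-moment rule that is valid under all nulls must use, for small $\alpha$ and a
large ratio of mean to standard deviation, about $\kappa^{-1/2}=2.346\ldots$ times
as many standard deviations as the normal rule. This factor also suffices
(Corollary~\ref{cor:rules}). The failure occurs for ordinary nulls as well. For
truncations of any positive law with $\sum_i\sqrt{p_i}=\infty$, such as a Zipf law
with exponent in $(1,2]$, the size is at least $\alpha^{1/2+o(1)}$ when first
$n\to\infty$ and then $\alpha\to0$ (Theorem~\ref{thm:zipf}). Along an explicit
sequence of monotone nulls, the sizes at nominal $5\%$, $1\%$ and $0.1\%$ tend to
about $7.4\%$, $2.8\%$ and $0.78\%$ (Example~\ref{ex:half}).

The Gamma fit goes back to two-moment approximations such as
Patnaik's~\cite{patnaik}. It is presented in~\cite{p4} as a heuristic, and our
results contradict no theorem there. The numerical evidence has been favorable:
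for the nulls examined in \cite{p4,ctn,exact} the fit is conservative at small
levels. The closest analytic work is~\cite{prop}. It shows that the uniform limit
law has a Gaussian extreme tail, which a Gamma tail eventually exceeds. It also
computes the third cumulant under a general null, and shows that the limiting
ratio of the true skewness to the Gamma skewness is, among smooth profiles,
smallest for the uniform one. To our knowledge the worst case over all nulls has
not been determined before. That the largest variance governs the tail of a
Gaussian supremum is classical~\cite{ms}, and the ratio of variance to squared
Lipschitz constant was studied by Valettas~\cite{valettas} as a measure of the
tightness of Gaussian concentration. Our contribution is its exact infimum for
this statistic, the extremal nulls, and the consequences for the test.

\S\ref{sec:basics} fixes notation and collects Gaussian and Gamma estimates.
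\S\ref{sec:lower} proves the lower bound from a three-bin inequality and shows
that it is sharp. \S\ref{sec:calib} treats calibration. \S\ref{sec:diffuse}
considers nulls without heavy bins, and finds the exact scope, among them, of the
smooth-profile universality of \cite[Proposition~4.4]{p4}.

\section{The limit law: basics}\label{sec:basics}

\subsection{Edge variables and the two variance coefficients}

A \emph{null} is a probability vector $\pp=(p_1,\dots,p_n)$ with $n\ge2$ and all
$p_i>0$. Let $Z$ be centered Gaussian with covariance
$\operatorname{diag}(\pp)-\pp\pp^\top$, and put
\[
 Y_j:=Z_{j+1}-Z_j,\qquad W:=\sum_{j=1}^{n-1}|Y_j|,\qquad
 \mu:=\E W,\qquad v:=\Var W .
\]
Then $d_\pp/\sqrt N\to W$ in law, together with the first two moments
\cite[Corollary~3.5]{p4}. With $s_j:=p_j+p_{j+1}$ and $\delta_j:=p_{j+1}-p_j$,
\begin{equation}\label{eq:cov}
\begin{gathered}
 \sigma_j^2:=\Var Y_j=s_j-\delta_j^2,\qquad
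 \Cov(Y_{i-1},Y_i)=-p_i-\delta_{i-1}\delta_i,\\
 \Cov(Y_j,Y_k)=-\delta_j\delta_k\quad(|j-k|\ge2).
\end{gathered}
\end{equation}
Our $\sigma_j^2$ is the variance per observation, without the factor $N$ used
in~\cite{p4}. If $\rho_{jk}$ is the correlation of $Y_j$ and $Y_k$, Nabeya's
identity~\cite{nabeya} gives
\begin{equation}\label{eq:v}
 v=\sum_{j,k}\sigma_j\sigma_k\Psi(\rho_{jk}),\qquad
 \Psi(\rho):=\frac2\pi\Bigl(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\Bigr).
\end{equation}
We write $A:=\Psi(1)=1-2/\pi$, so that $\kappa=A/2$.

For $\epsilon\in[-1,1]^{n-1}$ put $c_i:=\epsilon_{i-1}-\epsilon_i$, where
$\epsilon_0=\epsilon_n=0$. Then $\epsilon\cdot Y=\sum_ic_iZ_i$, and
\begin{equation}\label{eq:lin}
 \Var(\epsilon\cdot Y)=\sum_ic_i^2p_i-\Bigl(\sum_ic_ip_i\Bigr)^2
 =\sum_{i<k}p_ip_k(c_i-c_k)^2 .
\end{equation}
Define
\begin{equation}\label{eq:lambda}
 \lambda:=\max_{\epsilon\in\{-1,1\}^{n-1}}\Var(\epsilon\cdot Y)
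 =\max_{\epsilon\in[-1,1]^{n-1}}\Var(\epsilon\cdot Y).
\end{equation}
The maxima agree by convexity. Corollary~\ref{cor:mismatch} identifies $\lambda$
with the quantity described in the introduction.

\begin{lemma}[Bounds for the Nabeya function]\label{lem:psi}
For $|\rho|\le1$ we have $A|\rho|^3\le\Psi(\rho)\le A\rho^2$ and
$\rho\Psi'(\rho)\ge2\Psi(\rho)$.
\end{lemma}

\begin{proof}
Since $\Psi'=\frac2\pi\arcsin$, we can write $\Psi(\rho)=\sum_{l\ge1}b_l\rho^{2l}$
with $b_l\ge0$, $\sum b_l=A$ and $\sum2lb_l=\Psi'(1)=1$. The last two
inequalities hold term by term. Jensen's inequality with weights $b_l/A$ gives
$\Psi(\rho)\ge A|\rho|^{1/A}$, and $1/A<3$ because $\pi>3$.
\end{proof}

\subsection{The Gamma test}\label{ssec:test}

The Gamma law with mean $\mu$ and variance $v$ has \emph{shape} $K:=\mu^2/v$.
We have $\mu=\sqrt{2/\pi}\sum_j\sigma_j$ and
$A\sum_j\sigma_j^2\le v\le A(\sum_j\sigma_j)^2$. As $1<2/(\pi A)<1.8$, the
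Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shape}
 1\le K\le1.8\cdot\#\{j:\sigma_j>0\}.
\end{equation}
Let $\Gamma_K$ be a Gamma variable of shape $K$ and unit scale, and define
$t_\alpha(K)$ by $\Pr\{\Gamma_K>K+t_\alpha(K)\sqrt K\}=\alpha$. Put
\[
 P(\pp,t):=\Pr\{W>\mu+t\sqrt v\},\qquad
 S_\alpha(\pp):=P\bigl(\pp,t_\alpha(K)\bigr).
\]
Whether the Gamma law is fitted to the exact or to the asymptotic moments of
$d_\pp$, its critical value divided by $\sqrt N$ tends to
$\mu+t_\alpha(K)\sqrt v$. The law of $W$ has no atoms, so $S_\alpha(\pp)$ is the
limiting size of the test. We write $\bar\Phi$ for the standard normal upper tail
and $z_\alpha:=\bar\Phi^{-1}(\alpha)$. By the central limit theorem,
$t_\alpha(K)\to z_\alpha$ as $K\to\infty$.

\paragraph{Empty bins.} Our examples are easiest to describe with some $p_i=0$.
The definitions extend to every point of the closed simplex other than a vertex,
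terms with $\sigma_j=0$ being omitted. On this set the law of $W$ and the numbers
$\mu,v,\lambda,K$ are continuous in $\pp$. By the portmanteau theorem $P(\cdot,t)$
and $S_\alpha$ are lower semicontinuous. Hence a strict lower bound for either at
a boundary point holds at all nearby nulls.

\subsection{Imported and auxiliary estimates}

The next two lemmas hold for any centered Gaussian vector $Y$, with
$W,\mu,v,\lambda$ defined as above.

\begin{lemma}[Classical Gaussian bounds]\label{lem:gauss}
Let $F$ be a maximum of finitely many variables $a+\epsilon\cdot Y$, with
$a\in\mathbb R$ and all $|\epsilon_j|\le1$. Then
\[
 \Var F\le\lambda,\qquad \Pr\{F>\E F+y\}\le e^{-y^2/(2\lambda)}\quad(y\ge0).
\]
Moreover $v\le\lambda/2$.
\end{lemma}

\begin{proof}
$F$ is a $\sqrt\lambda$-Lipschitz function of a standard normal vector. The
display is then the Gaussian Poincar\'e inequality and the Gaussian concentration
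inequality \cite[Theorems~3.20 and~5.6]{blm}. For the last bound, average
$\sum_{j,k}\epsilon_j\epsilon_k\Cov(Y_j,Y_k)\le\lambda$ over
$\epsilon_j=\sgn Y_j$. Sheppard's formula~\cite{sheppard} states that
$\E\sgn Y_j\sgn Y_k=\Psi'(\rho_{jk})$. Thus
$\lambda\ge\sum_{j,k}\sigma_j\sigma_k\rho_{jk}\Psi'(\rho_{jk})\ge2v$ by
Lemma~\ref{lem:psi}.
\end{proof}

We also need a reverse tail bound that does not deteriorate when $\mu$ is large.

\begin{lemma}[Tail bound from a subset of the edges]\label{lem:reverse}
Let $J$ be a set of indices, let $\epsilon_j=\pm1$ for $j\in J$, and suppose that
$\Lambda:=\sum_{j\in J}\epsilon_jY_j$ has standard deviation $\ell>0$. Put
$\mu_J:=\sum_{j\in J}\E|Y_j|$. Then
\[
 \Pr\{W>\mu+y\}\ge\bar\Phi\Bigl(\frac{y+\mu_J+3\sqrt\lambda}{\ell}\Bigr),
 \qquad y\ge0 .
\]
\end{lemma}

\begin{proof}
Let $G=\Lambda/\ell$ and write $Y_j=\beta_jG+Y_j'$ with $Y'$ independent of $G$.
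Then $\sum_j|\beta_j|=\Cov(\sum_j\sgn(\beta_j)Y_j,G)\le\sqrt\lambda$. Put
$R=\sum_{j\notin J}|Y_j|$. By symmetry and convexity,
$\E|a+Y_j'|\ge\E|Y_j'|\ge\E|Y_j|-|\beta_j|$ for every real $a$. Hence
$\E(R\mid G)\ge\E R-\sqrt\lambda$. Since
$\Var(\epsilon\cdot Y')\le\Var(\epsilon\cdot Y)$ for all $\epsilon$,
Lemma~\ref{lem:gauss} gives $\Var(R\mid G)\le\lambda$. By Chebyshev's inequality,
\[
 \Pr\{R\ge\E R-3\sqrt\lambda\mid G\}\ge\tfrac34 .
\]
If this event occurs and $\ell|G|>y+\mu_J+3\sqrt\lambda$, then
$W\ge\ell|G|+R>\mu+y$. The joint probability is at least $\frac32$ times the
stated bound.
\end{proof}

\begin{lemma}[Gamma quantiles]\label{lem:quant}
Put $L:=\log(1/\alpha)$. There is an absolute $\alpha_0>0$ such that, for
$\alpha\le\alpha_0$ and $K\ge1$,
\[
 \sqrt{2L}-2\le t_\alpha(K)\le\sqrt{2L}+L/\sqrt K,
\]
and $t_\alpha(K)\ge\sqrt{2L/\kappa}$ if in addition $K\le0.09L$.
\end{lemma}

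\begin{proof}
The upper bound is the standard inequality
$\Pr\{\Gamma_K>K+\sqrt{2KL}+L\}\le e^{-L}$ \cite[\S2.4]{blm}. For the lower
bounds let $\psi(z)=z-\log(1+z)$, so that $\psi(z)\le\min(z^2/2,z)$ for $z\ge0$.
The density of $(\Gamma_K-K)/\sqrt K$ at $y\ge0$ is
\[
 \frac{K^{K-1/2}e^{-K}}{\Gamma(K)}\cdot
 \frac{e^{-K\psi(y/\sqrt K)}}{1+y/\sqrt K}.
\]
By Stirling's inequality the first factor is at least
$e^{-1/12}/\sqrt{2\pi}>\frac13$. Integration over $[t,t+1]$ gives, for $t\ge0$,
\[
 \Pr\{\Gamma_K>K+t\sqrt K\}\ge\frac1{3(t+2)}
 \exp\Bigl(-\min\Bigl\{\frac{(t+1)^2}2,\,(t+1)\sqrt K\Bigr\}\Bigr).
\]
For $t=\sqrt{2L}-2$ the minimum is at most $L-\sqrt{2L}+\frac12$. For
$t=\sqrt{2L/\kappa}$ and $K\le0.09L$ it is at most
$\sqrt{0.18/\kappa}\,L+\sqrt L$, and $0.18<\kappa$. In both cases the right side
exceeds $e^{-L}$ for large $L$.
\end{proof}

\section{General lower bound for $v(\pp)$}\label{sec:lower}

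\subsection{Main theorem}

\begin{theorem}[Sharp lower bound]\label{thm:main}
For every null $\pp$ on any number $n\ge2$ of bins,
\begin{equation}\label{eq:main}
 v(\pp)\ge\Bigl(\frac12-\frac1\pi\Bigr)\lambda(\pp).
\end{equation}
No larger constant is valid for all $n$ and $\pp$.
\end{theorem}

\begin{remark}[The role of the multinomial structure]
There is no such bound for general Gaussian vectors. For $m$ standard normal
variables with common correlation $m^{-1/2}$, Lemma~\ref{lem:psi} gives
$v\le2Am$, while $\lambda\ge m^{3/2}$. For the multinomial, moving one
observation changes at most four edges, so \eqref{eq:lin} and Cauchy--Schwarz
give $\lambda\le4\sum_j\sigma_j^2$. The diagonal of \eqref{eq:v} therefore yields
$v\ge\frac12\kappa\lambda$. The remaining factor $2$ has to be recovered from the
covariances.
\end{remark}

\begin{corollary}[Largest inflation of the variance by a mismatch]
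\label{cor:mismatch}
Let $X\sim\Mult(N;\pp)$, with $\pp$ and $\rr$ fixed in the open simplex. Then
$\max_\rr\lim_N\Var(d_\rr)/N=\lambda(\pp)$, and
\[
 \sup_{n,\pp,\rr}\ \lim_{N\to\infty}\frac{\Var(d_\rr)}{\Var(d_\pp)}
 =\frac{2\pi}{\pi-2}=5.503\ldots
\]
\end{corollary}

\begin{proof}
Let $\Delta_j=\delta_j-(r_{j+1}-r_j)$. By \cite[Theorem~5.5 and
Corollary~5.8]{p4}, $\Var(d_\rr)/N$ tends to the variance of
$\sum_{\Delta_j=0}|Y_j|+\sum_{\Delta_j\ne0}\sgn(\Delta_j)Y_j$. This is at most
$\lambda$ by Lemma~\ref{lem:gauss}. Given maximizing signs in \eqref{eq:lambda},
choose $f$ with $f_{j+1}-f_j=\epsilon_j$ and $\sum_if_i=0$. Then
$\rr=\pp-\eta f$ gives equality for small $\eta>0$. The display now follows from
Theorem~\ref{thm:main}.
\end{proof}

We prove \eqref{eq:main} after a local estimate, and its sharpness in
\S\ref{ssec:comb}.

\subsection{A three-bin estimate}

The fixed sample size lowers the variance of edge $j$ by $\delta_j^2$. We charge
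this loss to the heavier endpoint of the edge, and compare it with the covariance
of the two edges meeting there.

Consider an interior bin $i$, that is, $2\le i\le n-1$, and abbreviate
\[
 p=p_i,\quad a=p_{i-1},\quad b=p_{i+1},\quad w=w_i:=a+b,\quad x=p-a,\quad y=p-b .
\]
By \eqref{eq:cov}, $C:=-\Cov(Y_{i-1},Y_i)=p-xy$. Define
\begin{equation}\label{eq:e}
 g_i:=\frac{|C|^3}{\sigma_{i-1}^2\sigma_i^2},\qquad e_i:=2g_i-x_+^2-y_+^2,
\end{equation}
where $x_+=\max(x,0)$.

\begin{proposition}[Three-bin estimate]\label{prop:local}
For every null and every interior bin $i$:
\begin{enumerate}
\item[\textup{(i)}] if $a,b\le p$, then $e_i\ge2(1-2p)(p-w)$;
\item[\textup{(ii)}] if $p\le\frac12$, then $e_i\ge0$;
\item[\textup{(iii)}] if $0\le u\le1-2(p+w)$, then $e_i\ge2u(p-w)$ and
$e_i\ge u(\frac32p-\frac54w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T=\frac12(\sigma_{i-1}^2+\sigma_i^2)=p+\frac w2-\frac12(x^2+y^2)$. Then
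$0<T\le\min(1,p+\frac w2)$ and $g_i\ge|C|^3/T^2$.

\medskip\emph{Proof of \textup{(i)}.} Here $xy\le p^2$, so $C\ge0$. Put
$V=2(T-C)=w-(a-b)^2$. Then
\[
 \frac{C^3}{T^2}=3C-2T+(T-C)^2\,\frac{C+2T}{T^2}\ge C-V+\frac{V^2}2,
\]
because $(C+2T)/T^2\ge2/T\ge2$. As $w\le1$, we have
$\frac12V^2\ge\frac12w^2-(a-b)^2$. Hence $g_i\ge p-xy-w+\frac12w^2$. Using
$x+y=2p-w$,
\[
 e_i\ge2(p-w)+w^2-(x+y)^2=2(1-2p)(p-w).
\]

\medskip\emph{Proof of \textup{(ii)}.} If $a,b\ge p$, then $e_i=2g_i\ge0$. If
$a\le p\le b$, then $C\ge p$, $\sigma_{i-1}^2\le p+a$ and $\sigma_i^2\le1$, so
$g_i\ge p^3/(p+a)\ge(p-a)^2$. The case $b\le p\le a$ is symmetric. If $a,b\le p$
and $w\le p$, apply (i).

It remains to treat $a,b\le p<w$. Put $z=(x+y)/p\in[0,1)$. Then
\[
 C\ge p-\tfrac14p^2\ge\tfrac78p,\qquad T\le p(2-\tfrac z2),\qquad
 x^2+y^2\le z^2p^2\le\tfrac12z^2p .
\]
Since $z(2-\frac z2)\le\frac32$, we get
$2g_i\ge2(\frac78)^3\frac49z^2p=\frac{343}{576}z^2p\ge x^2+y^2$.

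\medskip\emph{Proof of \textup{(iii)}.} The hypothesis gives $p\le\frac12$ and
$u\le1-2p$. The first bound follows from (i) if $w\le p$, and from (ii)
otherwise. The second follows from the first if $w\le\frac23p$, and from (ii) if
$w\ge\frac65p$.

Let $\frac23p<w<\frac65p$. Then $xy\le(p-\frac w2)^2\le\frac49p^2$ and
$T\le\frac85p$, so
\[
 2g_i\ge\tfrac{25}{32}\,p\,(1-\tfrac49p)^3\ge\tfrac{25}{32}p-\tfrac{25}{24}p^2 .
\]
One of $a,b$ exceeds $p/3$, whence $x_+^2+y_+^2\le\frac{13}9p^2$. Now
$\frac{25}{24}+\frac{13}9<\frac52$ and $u\le1-\frac{10}3p$. Therefore
\[
 e_i\ge\tfrac{25}{32}\,p\,(1-\tfrac{16}5p)\ge\tfrac23pu
 \ge u(\tfrac32p-\tfrac54w).\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

Fix signs $\epsilon_j=\pm1$, define $c_i$ as in \eqref{eq:lin}, and put
$\tau=\sum_ic_ip_i$. Thus $c_i\in\{-2,0,2\}$ at interior bins and $c_i=\pm1$ at
the two end bins. We must prove $v/A\ge\frac12\Var(\epsilon\cdot Y)$.

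\paragraph{Reduction.} Discard the pairs $|j-k|\ge2$ in \eqref{eq:v}, which are
nonnegative, and apply Lemma~\ref{lem:psi} to the adjacent pairs:
\[
 \frac vA\ge\sum_{j=1}^{n-1}(s_j-\delta_j^2)+2\sum_{i=2}^{n-1}g_i
 =2\sum_{i=2}^{n-1}p_i+\frac{p_1+p_n}2+\sum_{i=1}^ne_i .
\]
Here \eqref{eq:e} is supplemented by
\[
 e_1:=\tfrac12p_1-(p_1-p_2)_+^2,\qquad e_n:=\tfrac12p_n-(p_n-p_{n-1})_+^2 .
\]
After subtracting one half of \eqref{eq:lin}, it suffices to show that
\begin{equation}\label{eq:E}
 \mathcal E:=\sum_{i=1}^ne_i+2\sum_{i:\,c_i=0}p_i+\frac{\tau^2}2\ge0 .
\end{equation}
At an end bin,
\begin{equation}\label{eq:end}
 e_i\ge\tfrac12p_i(1-2p_i).
\end{equation}
Together with Proposition~\ref{prop:local}(ii), this shows that $e_i\ge0$
whenever $p_i\le\frac12$. So we may assume that one bin $h$ has mass
$\theta>\frac12$. Then $e_i\ge0$ for all $i\ne h$. Put $u=2\theta-1\in(0,1)$,
and note that
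\begin{equation}\label{eq:rest}
 \theta-u=\frac{1-u}2=\sum_{i\ne h}p_i .
\end{equation}
Replacing $\epsilon$ by $-\epsilon$ if necessary, assume $c_h\ge0$.

\paragraph{Troughs.} Call $i$ a \emph{trough} if $c_i=-2$, that is,
$\epsilon_{i-1}=-1$ and $\epsilon_i=1$. Let $\nu_k$ be the number of troughs
adjacent to bin $k$. A trough at $k-1$ forces $\epsilon_{k-1}=1$, and a trough at
$k+1$ forces $\epsilon_k=-1$. Hence
\begin{equation}\label{eq:nu}
 \nu_k=0\ \text{ if }c_k<0,\qquad \nu_k\le1\ \text{ if }c_k\in\{0,1\},\qquad
 \nu_k\le2\ \text{ if }c_k=2 .
\end{equation}
Call a trough \emph{remote} if it is not adjacent to $h$. By \eqref{eq:rest} a
remote trough $i$ has $u\le1-2(p_i+w_i)$, so Proposition~\ref{prop:local}(iii)
applies to it. Its neighbors lie in the set $\mathcal O$ of bins that are neither
troughs nor $h$. Consequently
\begin{equation}\label{eq:count}
 \sum_{i\text{ remote}}w_i\le\sum_{k\in\mathcal O}\nu_kp_k .
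\end{equation}

\paragraph{Case $c_h=0$.} We have $e_h\ge-2\theta^2$, and the second sum in
\eqref{eq:E} contributes at least $2\theta$. So $\mathcal E\ge0$.

\paragraph{Case $c_h=2$.} Proposition~\ref{prop:local}(i) gives
$e_h\ge-2u(\theta-w_h)$. Add $\frac12\tau^2\ge2u\tau-2u^2$ and use
\eqref{eq:rest}:
\[
 e_h+\frac{\tau^2}2\ge2u\Bigl[w_h+\sum_{i\ne h}(c_i+1)p_i\Bigr].
\]
Each trough contributes $-p_i$ to the bracket. The term $w_h$ covers the troughs
adjacent to $h$. A remote trough satisfies $e_i-2up_i\ge-2uw_i$. By
\eqref{eq:count} and \eqref{eq:nu},
\[
 \mathcal E\ge2u\sum_{k\in\mathcal O}(c_k+1-\nu_k)p_k\ge0 .
\]

\paragraph{Case $c_h=1$.} Now $h$ is an end bin. Let $b\le1-\theta$ be the mass
of its neighbor. Since $2\theta-b\ge3\theta-1\ge\frac32u$,
\[
 e_h=-\tfrac12u\theta+b(2\theta-b)\ge-\tfrac12u\theta+\tfrac32ub .
\]
Add $\frac12\tau^2\ge u\tau-\frac12u^2$ and use \eqref{eq:rest}:
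\[
 e_h+\frac{\tau^2}2\ge u\Bigl[\tfrac32b+\sum_{i\ne h}(c_i+\tfrac12)p_i\Bigr].
\]
Each trough contributes $-\frac32p_i$. The term $\frac32b$ covers a trough
adjacent to $h$, and a remote trough satisfies
$e_i-\frac32up_i\ge-\frac54uw_i$. By \eqref{eq:count},
\[
 \mathcal E\ge\sum_{k\in\mathcal O}
 \Bigl[u\bigl(c_k+\tfrac12-\tfrac54\nu_k\bigr)p_k+e_k
 +2p_k\mathbf 1\{c_k=0\}\Bigr].
\]
We check each summand with \eqref{eq:nu}. For $c_k\in\{1,2\}$ the first term is
nonnegative. For $c_k=0$ it is at least $-\frac34p_k$, which the last term covers.
For $c_k=-1$ it equals $-\frac12up_k$. In that case $k$ is the other end bin, and
$e_k\ge\frac12up_k$ by \eqref{eq:end} and \eqref{eq:rest}.

This proves \eqref{eq:E}, and with it \eqref{eq:main}.\qed

\subsection{Sharpness: the comb with a dominant tooth}\label{ssec:comb}

For $0<\eta\le\frac12$ and a finite probability vector
$\mathbf q=(q_1,q_2,\dots)$, let
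\begin{equation}\label{eq:comb}
 \pp=(0,\ 1-\eta,\ 0,\ \eta q_1,\ 0,\ \eta q_2,\ 0,\ \dots,\ 0).
\end{equation}
We call the even-numbered bins the \emph{teeth}.

\begin{proposition}[Moments of the comb]\label{prop:comb}
With $Q:=\sum_lq_l^{3/2}$, the vector \eqref{eq:comb} satisfies
\[
 \lambda=16\eta(1-\eta),\qquad v\le16\kappa\eta(1+2Q),\qquad
 K\ge\frac18\Bigl(\sum_l\sqrt{q_l}\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
Let $U_l=Z_{2l+2}$ for $l\ge0$. The other coordinates of $Z$ vanish, so
$W=2\sum_l|U_l|$. Each tooth has two edges of its own, so its coefficient $c_i$
can be chosen freely in $[-2,2]$. By convexity and \eqref{eq:lin}, $\lambda$ is
the maximum of $16\xi(1-\xi)$, where $\xi$ is the total mass of a set of teeth.
Since $\xi\le\eta$ or $\xi\ge1-\eta$, this maximum is $16\eta(1-\eta)$.

The variances $\omega_l^2$ of the $U_l$ satisfy $\omega_0^2=\eta(1-\eta)$ and
$\eta(1-\eta)q_l\le\omega_l^2\le\eta q_l$. For distinct $l,l'\ge1$ we have
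$\Cov(U_0,U_l)=-\eta(1-\eta)q_l$ and $\Cov(U_l,U_{l'})=-\eta^2q_lq_{l'}$.
Using $\Psi(\rho)\le A\rho^2$ and $Q\le1$,
\[
 v\le4A\sum_{l,l'\ge0}\frac{\Cov(U_l,U_{l'})^2}{\omega_l\omega_{l'}}
 \le4A\Bigl[2\eta+2\eta Q+\frac{\eta^3Q^2}{1-\eta}\Bigr]\le8A\eta(1+2Q).
\]
Finally, $\mu=2\sqrt{2/\pi}\sum_l\omega_l\ge\sqrt\eta\sum_l\sqrt{q_l}$ and
$v\le\lambda/2\le8\eta$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Take $\mathbf q$ uniform on $m\ge4$ points and $\eta=m^{-1/2}$. Then $Q=\eta$,
and $v/\lambda\le\kappa(1+2\eta)/(1-\eta)$, which tends to $\kappa$ as
$m\to\infty$. By continuity, the same limit is approached by nulls.
\end{proof}

\section{Two-moment calibration}\label{sec:calib}

Theorem~\ref{thm:main} and Gaussian concentration bound the size from above. A
matching example needs light teeth on two scales. The coarse teeth must be
numerous enough to bring $v/\lambda$ near $\kappa$, yet few enough to deviate
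together at small cost. The fine teeth carry almost no variance. They raise the
mean, and so make the fitted Gamma law nearly normal.

\begin{lemma}[Two-scale comb]\label{lem:two}
Let $m\ge4$ and $\eta=m^{-1/2}$. In \eqref{eq:comb} take
$q_1=\dots=q_m=(1-\eta)/m$, and let the remaining, \emph{fine}, masses $q_l$ lie
in $[0,1/m]$ and sum to $\eta$. Then, for all $t\ge0$,
\[
 P(\pp,t)>\bar\Phi\Bigl(\sqrt\kappa\,t+\frac{2t}{\sqrt m}+\sqrt m+8\Bigr).
\]
If there are $M\ge m$ fine masses, all equal, then $K\ge M/(8\sqrt m)$.
\end{lemma}

\begin{proof}
Here $Q\le\max_l\sqrt{q_l}\le\eta$. Proposition~\ref{prop:comb} gives
$\sqrt v\le4\sqrt{\kappa\eta}\,(1+\eta)$, $\sqrt\lambda\le4\sqrt\eta$, and the
bound on $K$. Apply Lemma~\ref{lem:reverse} to the edges of the teeth
$0,1,\dots,m$, with $\Lambda=2(U_1+\dots+U_m-U_0)$. The coefficient is $-2$ on
mass $1-\eta$ and $2$ on mass $\eta(1-\eta)$, so \eqref{eq:lin} gives
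$\ell\ge4\sqrt\eta\,(1-\eta)$. Also $\mu_J\le2\sqrt\eta\,(1+\sqrt m)$. Hence
\[
 \frac{t\sqrt v+\mu_J+3\sqrt\lambda}\ell
 \le\frac{\sqrt\kappa\,t(1+\eta)+\frac12(1+\sqrt m)+3}{1-\eta}
 \le\sqrt\kappa\,t(1+4\eta)+\sqrt m+7,
\]
and $4\sqrt\kappa<2$.
\end{proof}

\subsection{The tail in units of the standard deviation}

\begin{theorem}[Optimal uniform tail exponent]\label{thm:tail}
For every null and every $t\ge0$,
\[
 P(\pp,t)\le e^{-\kappa t^2/2}.
\]
Conversely, for every $t\ge4$ and every $K_*\ge10t$ there is a null of shape
exactly $K_*$ with
\[
 P(\pp,t)>\bar\Phi\bigl(\sqrt\kappa\,t+7\sqrt t\,\bigr)
 =\exp\bigl(-\tfrac12\kappa t^2-O(t^{3/2})\bigr).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gauss} gives $P(\pp,t)\le e^{-t^2v/(2\lambda)}$, and
Theorem~\ref{thm:main} gives the first assertion.

For the second let $m=\lceil t\rceil$. The function $y\mapsto2t/y+y$ decreases on
$[\sqrt t,\sqrt{2t}]$, so $2t/\sqrt m+\sqrt m+8\le3\sqrt t+8\le7\sqrt t$. Every
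comb of Lemma~\ref{lem:two} therefore satisfies the required strict inequality.
Choose $M>8K_*\sqrt m$, and move the $M$ fine masses along the segment from
$(\eta/m,\dots,\eta/m,0,\dots,0)$ to $(\eta/M,\dots,\eta/M)$. At the start,
\eqref{eq:shape} gives $K\le1.8(4m+2)<10t\le K_*$. At the end, $K>K_*$.

By \S\ref{ssec:test} the tail inequality holds on an open set containing this
compact segment. Mixing with a sufficiently small multiple of the uniform vector
thus gives a segment of nulls that satisfies the tail inequality and both
endpoint inequalities. By continuity it contains a null with $K=K_*$.
\end{proof}

A \emph{two-moment rule} rejects when $d_\pp/\sqrt N>\mu+t(K)\sqrt v$, for some
function $t$. This is the general form of a critical value that depends only on
$(\mu,v)$ and is equivariant under changes of scale. It includes the normal,
Gamma and lognormal fits.

\begin{corollary}[The cost of validity under all nulls]\label{cor:rules}
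The rule $t\equiv\sqrt{2\log(1/\alpha)/\kappa}$ has limiting size at most $\alpha$
under every null. Conversely, as $\alpha\to0$, every two-moment rule with this
property satisfies
\[
 \inf_{K\ge24z_\alpha}t(K)\ge(1-o(1))\sqrt{2\log(1/\alpha)/\kappa}.
\]
\end{corollary}

\begin{proof}
The first statement is the upper bound of Theorem~\ref{thm:tail}. For the second
let $t_*$ solve $\sqrt\kappa\,t_*+7\sqrt{t_*}=z_\alpha$. Then
$t_*\sim z_\alpha/\sqrt\kappa\sim\sqrt{2\log(1/\alpha)/\kappa}$ and
$10t_*\le24z_\alpha$. If $t_*\ge4$ and $t(K)\le t_*$ for some
$K\ge24z_\alpha$, Theorem~\ref{thm:tail} gives a null under which the size
exceeds $\bar\Phi(z_\alpha)=\alpha$.
\end{proof}

\subsection{Worst-case size of the Gamma test}

Let $S^*_\alpha(n)$ be the supremum of $S_\alpha(\pp)$ over nulls with at most
$n$ bins.

\begin{theorem}[Worst-case size and the number of bins]\label{thm:gamma}
As $\alpha\to0$:
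\begin{enumerate}
\item[\textup{(i)}] $\sup_nS_\alpha^*(n)=\alpha^{\kappa+o(1)}$;
\item[\textup{(ii)}] $S_\alpha^*(n)=\alpha^{\kappa+o(1)}$ whenever $n=n(\alpha)$
satisfies $n/\log(1/\alpha)\to\infty$;
\item[\textup{(iii)}] $S_\alpha^*(n)\le\alpha$ if $\alpha\le\alpha_0$ and
$2\le n\le\frac1{20}\log(1/\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $L=\log(1/\alpha)$. By Lemma~\ref{lem:quant} and Theorem~\ref{thm:tail},
for small $\alpha$ every null satisfies
\[
 S_\alpha(\pp)\le\exp\bigl(-\tfrac12\kappa(\sqrt{2L}-2)^2\bigr)
 =\alpha^{\kappa+o(1)}.
\]
This is the upper bound in (i) and (ii).

For the lower bound fix $m\ge4$ and let $n/L\to\infty$. Take the comb of
Lemma~\ref{lem:two} with $M=\lfloor(n-3)/2\rfloor-m$ equal fine masses. It has at
most $n$ bins and $K/L\to\infty$. Thus $t_\alpha(K)=(1+o(1))\sqrt{2L}$ by
Lemma~\ref{lem:quant}. Lemma~\ref{lem:two} and lower semicontinuity give
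\[
 S_\alpha^*(n)\ge
 \bar\Phi\Bigl(\bigl(\sqrt\kappa+2m^{-1/2}+o(1)\bigr)\sqrt{2L}\Bigr)
 =\alpha^{(\sqrt\kappa+2m^{-1/2})^2+o(1)}.
\]
Since $m$ is arbitrary, (ii) and (i) follow.

In (iii), \eqref{eq:shape} gives $K\le0.09L$. Hence
$t_\alpha(K)\ge\sqrt{2L/\kappa}$, and Theorem~\ref{thm:tail} gives
$S_\alpha(\pp)\le e^{-L}$.
\end{proof}

By (ii) there is also a constant $C_0$ such that $S^*_\alpha(n)>\alpha$ for all
small $\alpha$ and all $n\ge C_0\log(1/\alpha)$. By (iii), the test is
conservative under each \emph{fixed} null once $\alpha$ is small enough. This
agrees with the direction observed in \cite{p4,ctn,exact}, but the property is
not uniform in the null.

\subsection{Long-tailed nulls}

Let $(p_i)_{i\ge1}$ be a law on the positive integers. Its \emph{truncation}
$\pp^{(n)}:=(p_1,\dots,p_{n-1},\sum_{i\ge n}p_i)$ pools the tail into the last
bin.

\begin{theorem}[Failure for every long-tailed law]\label{thm:zipf}
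Suppose that all $p_i>0$ and $\sum_i\sqrt{p_i}=\infty$. Then
$\gamma:=\lim_nv(\pp^{(n)})/\lambda(\pp^{(n)})$ exists and lies in
$[\kappa,\frac12]$. As $\alpha\to0$, both $\liminf_nS_\alpha(\pp^{(n)})$ and
$\limsup_nS_\alpha(\pp^{(n)})$ are of the form $\alpha^{\gamma+o(1)}$.
\end{theorem}

\begin{proof}
For $n\ge J+2$ the law of $(Y_1,\dots,Y_J)$ does not depend on $n$. Let
$\mu_J,v_J,\lambda_J$ be the quantities $\mu,v,\lambda$ of this vector, and put
$\eta_J=\sum_{i>J}p_i$. By \eqref{eq:lin}, any signed sum of the other edges has
variance at most $4\eta_J$. By Lemma~\ref{lem:gauss}, so does the sum of their
absolute values. Hence
\[
 \bigl|\sqrt{v(\pp^{(n)})}-\sqrt{v_J}\bigr|\le2\sqrt{\eta_J},\qquad
 0\le\sqrt{\lambda(\pp^{(n)})}-\sqrt{\lambda_J}\le2\sqrt{\eta_J}.
\]
So $v(\pp^{(n)})$ and $\lambda(\pp^{(n)})$ have limits $v_\infty$ and
$\lambda_\infty$, and $\lambda_J\to\lambda_\infty>0$. The range of $\gamma$
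follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:gauss}.

Since $\sigma_j^2\ge s_j(1-s_j)$ and $\sum_i\sqrt{p_i}=\infty$, we have
$\mu\to\infty$. Thus $K\to\infty$ and $t_\alpha(K)\to z_\alpha$. For
$\alpha<\frac12$ and every $J$, Lemmas~\ref{lem:gauss} and~\ref{lem:reverse} give
\[
 \bar\Phi\Bigl(\frac{z_\alpha\sqrt{v_\infty}+\mu_J+3\sqrt{\lambda_\infty}}
 {\sqrt{\lambda_J}}\Bigr)
 \le\liminf_nS_\alpha(\pp^{(n)})\le\limsup_nS_\alpha(\pp^{(n)})
 \le e^{-\gamma z_\alpha^2/2}.
\]
As $\alpha\to0$ the left side is $\alpha^{v_\infty/\lambda_J+o(1)}$ and the right
side is $\alpha^{\gamma+o(1)}$. Now let $J\to\infty$.
\end{proof}

These exponents concern $\alpha\to0$. The next example shows an excess at the
usual levels.

\begin{example}[Two heavy bins and a flat tail]\label{ex:half}
Let $n=M+2$, $\eta=M^{-1/2}$ and
$\pp=(\frac{1-\eta}2,\frac{1-\eta}2,\frac\eta M,\dots,\frac\eta M)$, and let
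$M\to\infty$. By \eqref{eq:cov}, $(Y_1,Y_2)$ tends in law, with all moments, to
$(G,-G/2)$, where $G$ is standard normal. The other edges meet only light bins,
so $\Var\sum_{j\ge3}|Y_j|\le4\eta\to0$. Their total mean is of order
$\sqrt{\eta M}\to\infty$. Therefore $K\to\infty$, while $(W-\mu)/\sqrt v$ tends in
law to $(|G|-\sqrt{2/\pi})/\sqrt A$. For $\alpha\le\frac12$ we obtain
\[
 S_\alpha(\pp)\longrightarrow2\bar\Phi\bigl(\sqrt{2/\pi}+z_\alpha\sqrt A\bigr).
\]
To two significant figures:
\[
\begin{array}{c|cccc}
 \text{nominal }\alpha&0.05&0.01&0.001&10^{-6}\\\hline
 \text{limit of }S_\alpha&0.074&0.028&0.0078&2.5\cdot10^{-4}
\end{array}
\]
\end{example}

\section{Nulls without heavy bins}\label{sec:diffuse}

Put $B:=\Psi(\frac12)=\frac16-\frac{2-\sqrt3}\pi$. Under the uniform null, $v$
tends as $n\to\infty$ to the Hoel--Kamat constant $2A+4B$ \cite{hoel,kamat,p2}.
The same limit holds for positive $C^1$ profiles \cite[Proposition~4.4]{p4}. We
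show that it is a minimum, and find exactly when it is attained. In particular,
the constant $\kappa$ cannot be seen without a heavy bin.

\begin{theorem}[Exact scope of the universal limit]\label{thm:diffuse}
Along any sequence of nulls with $\theta:=\max_ip_i\to0$, we have
$\liminf v\ge2A+4B$, and
\[
 v\to2A+4B\quad\Longleftrightarrow\quad\sum_j|p_{j+1}-p_j|\to0 .
\]
Moreover $\liminf v/\lambda\ge\kappa+B=0.263\ldots$, with equality for the
uniform nulls.
\end{theorem}

\begin{proof}
For interior $i$ put $\bar s_i=\sqrt{s_{i-1}s_i}$ and
$\varrho_i=p_i/\bar s_i\in(0,1]$. Sums over $i$ below run over interior bins, and
$\sum_i\bar s_i\le2$. Since $\delta_j^2\le\theta s_j$, \eqref{eq:cov} gives
$\sigma_j^2=s_j(1+O(\theta))$ and $|\rho_{i-1,i}|=\varrho_i+O(\theta)$, with
absolute constants. By Lemma~\ref{lem:psi}, the pairs $|j-k|\ge2$ contribute at
most $A(\sum_j\delta_j^2/\sigma_j)^2=O(\theta)(\sum_j|\delta_j|)^2=O(\theta)$.
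As $\Psi$ is $1$-Lipschitz,
\[
 v=2A+2\sum_i\bar s_i\Psi(\varrho_i)+O(\theta).
\]
Write $\Psi(\varrho)=B+\frac13(\varrho-\frac12)+R(\varrho)$. Since
$\Psi'(\frac12)=\frac13$, $0\le\Psi'\le1$ and $\Psi''\ge2/\pi$ on $[0,1)$,
\[
 \tfrac1\pi(\varrho-\tfrac12)^2\le R(\varrho)\le|\varrho-\tfrac12|,
 \qquad0\le\varrho\le1 .
\]
Put $H_1=\frac12\sum_i(\sqrt{s_i}-\sqrt{s_{i-1}})^2$ and
$H_2=\sum_i\bar s_iR(\varrho_i)$. Then $\sum_i\bar s_i=2-H_1+O(\theta)$ and
$\sum_i\bar s_i\varrho_i=1+O(\theta)$, so
\[
 v=2A+4B+(\tfrac13-2B)H_1+2H_2+O(\theta).
\]
Because $B<\frac16$, this proves the lower bound. It also shows that
$v\to2A+4B$ exactly when $H_1,H_2\to0$.

If $H_1,H_2\to0$, Cauchy--Schwarz gives $\sum_i|s_i-\bar s_i|\le2\sqrt{H_1}\to0$
and $\sum_i|\bar s_i-2p_i|\le2\sqrt{2\pi H_2}\to0$. Since $\delta_i=s_i-2p_i$ and
$|\delta_1|\le\theta$, we get $\sum_j|\delta_j|\to0$. Conversely, both
$(\sqrt{s_i}-\sqrt{s_{i-1}})^2$ and $|s_i-\bar s_i|$ are at most
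$|s_i-s_{i-1}|\le|\delta_{i-1}|+|\delta_i|$, and
$2\bar s_iR(\varrho_i)\le|s_i-\bar s_i|+|\delta_i|$. So $\sum_j|\delta_j|\to0$
forces $H_1,H_2\to0$.

Finally, \eqref{eq:lin} gives $\lambda\le4$ for every null, and
$\lambda=4-6/n$ for the uniform one.
\end{proof}

For example, let $p_i=\int_{(i-1)/n}^{i/n}f$ for any positive probability density
$f$ on $[0,1]$. Then $\theta\to0$, and $\sum_j|\delta_j|\to0$ by the continuity of
translation in $L^1$. The universal limit thus requires no smoothness of $f$.

\section{Conclusion}

The matched and the mismatched variances of~\cite{p4} are tied together by the
sharp inequality $v\ge(\frac12-\frac1\pi)\lambda$. Its proof uses only the
per-edge and adjacent terms of the variance, and equality is approached by combs
with a dominant tooth. The same constant is the exponent of the worst-case
limiting size of the Gamma test, and it determines how far a two-moment rule must
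move its critical value to be valid under every null.

All of these statements concern the limit $N\to\infty$ at a fixed null. We have
not determined the best constant for a given number of bins, or the exact
worst-case size at a fixed level such as $5\%$.

\end{document}
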